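# An Optimal Deterministic Online Algorithm for Robust Network Design with Several Traffic Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust network design on undirected graphs with linear costs and unbounded integer capacities when the traffic scenarios arrive one at a time. Each scenario must be served on arrival, and installed capacity cannot be removed. The forward phase of Álvarez-Miranda et al. (LNCS 7422, 2012) works in this way, always buying a cheapest augmentation. We show that it can lose a factor of $t/4$, where $t$ is the number of terminals. We then give a deterministic polynomial-time online algorithm whose cost is $O(\log t)$ times the optimum of the linear programming relaxation. This ratio is best possible up to a constant factor. It does not depend on the number of scenarios, the size of the demands or the size of the graph. The bound also holds for scenarios with several commodities, provided that flows may be split fractionally.

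**Keywords:** robust network design, online algorithms, cut-set inequalities, entropy

## 1 Introduction

A network usually has to carry different traffic at different times. *Robust* network design asks for the cheapest capacities that are sufficient for each member of a set of traffic scenarios; see Chekuri [8] for a survey. For a finite list of single-commodity scenarios, formulations and solution methods were developed in [6, 1, 7]. Often the list is not available in advance, and the network is extended whenever a new scenario is observed.

This leads to the *online Robust Network Design* (RND) problem. The input is an undirected graph $G=(V,E)$ with edge costs $c$, followed by integer balance vectors $b^1,b^2,\dots$. When $b^q$ arrives, the integer edge capacities must be raised until they admit a flow with balances $b^q$. Each scenario has its own flow, and any source may serve any sink. A *terminal* is a node that has had a nonzero balance, and $t$ is the number of terminals so far. An algorithm is *$\alpha$-competitive* if it always pays at most $\alpha$ times the optimum cost for the scenarios seen so far.

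The forward phase (FP) of the heuristic in [1] is such an algorithm. It solves one minimum-cost flow problem per scenario and treats installed capacity as free. When each scenario sends one unit between two nodes, FP is the greedy algorithm for Steiner forest, whose ratio is $\Theta(\log k\log\log k)$ for $k$ pairs [11]. We ask how good any forward phase can be for arbitrary scenarios.

The answer is known when each scenario has one source and one sink. Deterministic logarithmic ratios were obtained by Imase and Waxman [14] for Steiner tree, by Berman and Coulston [5] for Steiner forest, and by Umboh [18] for arbitrary flow values. They are also known for single-sink buy-at-bulk [13]. Already for Steiner tree, every deterministic algorithm has ratio $\Omega(\log t)$ [14].

For general scenarios, the available tool is embedding into random trees [2, 10]. It gives expected ratio $O(\log|V|)$ if the graph is known and the scenarios do not depend on the random choices. The online embedding of Bartal, Fandina and Umboh [4] gives $O(\log t\log\kappa)$, where $\kappa$ is the aspect ratio of the terminals. They show that this distortion is nearly optimal. For related problems with subadditive costs, $\kappa$ can be avoided, but the randomized bounds in [4, 9] for general metrics are no better than $O(\log^2t)$. For node pairs with subadditive costs in a known graph, a deterministic $O(\log^2|V|)$ bound follows from [12], as noted in [4]. We know of no published algorithm for online RND with ratio $O(\log t)$, nor of a deterministic one with ratio $O(\log|V|)$.

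In this work, we give a deterministic algorithm with ratio $O(\log t)$, measured against the fractional optimum. Since it is deterministic, new scenarios may depend on the network already built. Section 2 states the result, Section 3 shows that FP has ratio at least $t/4$, and Section 4 presents the algorithm.

We borrow several ideas. Averaging distributions along new edges comes from the cut-matching game [16], and measuring its progress by entropy is due to Khandekar, Khot, Orecchia and Vishnoi [15]. Our choice of radii is a form of region growing [3], and we select disjoint balls as in [17]. Summing logarithms of volume ratios over scales is familiar from [10].

## 2 Model and Cut-Set Bounds

In this section we state the main theorem and derive the form of the cut-set inequalities used in its proof.

### 2.1 Flow Formulation of Online RND

We assume that $G$ is connected and that the costs are positive rationals; edges of cost zero can be contracted. We allow scenario $q$ to consist of several *commodities* $b^{q,1},b^{q,2},\dots\in\mathbb Z^V$, each summing to zero. Write $\operatorname{div}f$ for outflow minus inflow. A vector $x\in\mathbb R^E_{\ge0}$ *supports* scenario $q$ if there are real flows $f^j\ge0$ with

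$$\operatorname{div}f^j=b^{q,j}\quad\forall j,\qquad \sum_j\bigl(f^j_{vv'}+f^j_{v'v}\bigr)\le x_{vv'}\quad\forall\{v,v'\}\in E .$$

For one commodity and integer $x$, the flow can be chosen integral, which gives the model of [1]. Let $T$ be the set of terminals of the first $K$ scenarios, with $t=|T|\ge2$. Let $\mathrm{LP}$ be the minimum cost of a real vector that supports these scenarios.

**Theorem 1.** *There is a deterministic online algorithm that computes integer vectors $u^1\le u^2\le\cdots$ such that, for every $K$, the vector $u^K$ supports the first $K$ scenarios and*

$$\sum_{e\in E}c_eu^K_e= O(\log t)\cdot\mathrm{LP}.$$

*Its running time is polynomial in the binary size of the input received so far.*

All constants hidden in $O(\cdot)$ are absolute. Online Steiner tree is the special case in which each scenario sends one unit from a fixed root. So the order $\log t$ is optimal by [14], even against the integer optimum.

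Let $d$ be the shortest-path distance. Buying a *link* between terminals $v$ and $v'$ means adding one unit of capacity along a shortest $v$–$v'$ path, at cost $d(v,v')$. Our algorithm only buys links. To choose them, it uses only the scenarios and the distances between the terminals seen so far.

### 2.2 Cut-Set Inequalities on Level Sets

Let $\Gamma$ be the metric space obtained by replacing each edge $e$ with a segment of length $c_e$. For a point or set $Y$, let $B(Y,s)$ be the set of points of $\Gamma$ at distance at most $s$ from $Y$. We regard vectors on nodes as measures on $\Gamma$. For a capacity vector $x$, let $\mu_x$ be the measure with density $x_e$ along each edge $e$.

**Lemma 1.** *Let $x$ support a balance vector $b$, let $\varphi:\Gamma\to\mathbb R$ be 2-Lipschitz, and put $S_\theta=\{v\in V:\varphi(v)>\theta\}$. For every Borel set $I\subseteq\mathbb R$,*

$$\int_I b(S_\theta)\,d\theta\le2\mu_x(\varphi^{-1}(I)).$$

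*Proof.* The cut-set inequality gives $b(S_\theta)\le x(\delta(S_\theta))$. If $e\in\delta(S_\theta)$, then $\varphi$ takes the value $\theta$ on $e$. Hence the values $\theta\in I$ with $e\in\delta(S_\theta)$ have measure at most twice the length of $e\cap\varphi^{-1}(I)$. Multiply by $x_e$ and sum over the edges. □

For the analysis, fix $K$ and an optimum fractional solution $x$, and put $\mu=\mu_x$. Thus $\mu(\Gamma)=\mathrm{LP}$.

## 3 Class of Instances with Large Ratio for the Forward Phase

Let $t$ be even. Take a path $v_1,\dots,v_t$ with edges $e_k=\{v_k,v_{k+1}\}$, and join an additional node to every $v_k$ by a *spoke*. All costs are 1. For $j=1,\dots,t/2$, round $j$ presents one scenario for each $i=j,\dots,t-j$. This scenario has balance $1$ at $v_{i-j+1},\dots,v_i$ and balance $-1$ at $v_{i+1},\dots,v_{i+j}$. One unit on each spoke supports all scenarios, at cost $t$.

We claim that FP never buys a spoke, and that $e_k$ has capacity $\min\{j,k,t-k\}$ after round $j$. Consider scenario $i$ of round $j$. Routing it along the path puts at most $\min\{j-1,k,t-k\}$ units on every $e_k$ with $k\ne i$. By induction, these units fit. The edge $e_i$ has capacity $j-1$ and needs $j$. So one more unit on $e_i$ suffices, while one more unit on any other edge does not. This is the unique cheapest augmentation, which proves the claim.

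FP therefore pays $\sum_k\min\{k,t-k\}=t^2/4$, and its ratio is at least $t/4$. The preprocessing of [1], which first serves a $1/R$ fraction of every scenario, does not help for fixed $R$. After all balances are multiplied by $R!$, its first pass alone gives ratio at least $t/(4R)$.

## 4 Online Algorithm

A *scale* is a number $\rho=2^i$ with $i\in\mathbb Z$. Each scenario passes through three phases. The *decomposition phase* breaks its traffic into hops of different scales. The *reservation phase* moves the ends of these hops to nearby places that are shared with other scenarios. The *connection phase* buys links that carry the hops.

### 4.1 Decomposition Phase

Let $\rho_{\min}$ be the largest scale such that $6\rho_{\min}$ is less than all distances between distinct known terminals. Let $\rho_{\max}$ be the smallest scale that exceeds all these distances. We treat each commodity $b$ of the new scenario separately.

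For each scale $\rho\in[\rho_{\min},\rho_{\max}]$, compute a flow $F_\rho\ge0$ on the ordered pairs of nodes in the support of $b$ that minimizes

$$\sum_{v,v'}d(v,v')F_\rho(v,v')+\frac\rho2\|a_\rho\|_1,\qquad\text{where } a_\rho=b-\operatorname{div}F_\rho .$$

This is a minimum-cost flow problem with one extra node at distance $\rho/2$ from all others, so we may take $F_\rho$ integral. By complementary slackness, there is a 1-Lipschitz potential $\pi_\rho$ with values in $[0,\rho]$ such that

$$\begin{aligned}F_\rho(v,v')>0&\ \Rightarrow\ \pi_\rho(v)-\pi_\rho(v')=d(v,v'),\\ a_\rho(v)>0&\ \Rightarrow\ \pi_\rho(v)=\rho,\\ a_\rho(v)<0&\ \Rightarrow\ \pi_\rho(v)=0.\end{aligned}\tag{1}$$

In particular, $F_\rho$ uses only arcs of length at most $\rho$. Also $a_{\rho_{\min}}=b$ and $a_{\rho_{\max}}=0$.

At each terminal $v$, create $|a_\rho(v)|$ *stops* of scale $\rho$, with the sign of $a_\rho(v)$. For $\rho>\rho_{\min}$, the sum of $F_\rho$ and the reverse of $F_{\rho/2}$ has divergence $a_{\rho/2}-a_\rho$. Decompose this flow into cycles, which we discard, and simple unit paths, possibly without arcs, such that

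- exactly one path starts at each positive stop of scale $\rho/2$ and each negative stop of scale $\rho$;
- exactly one path ends at each negative stop of scale $\rho/2$ and each positive stop of scale $\rho$.

Walk along each path. Create an *intermediate* stop of scale $\rho$ at a node whenever the length walked since the previous stop is at least $\rho$. Two consecutive stops on the path form a *$\rho$-hop*. The ends of a $\rho$-hop have scale $\rho$ or $\rho/2$ and are at distance at most $2\rho$.

Each stop of scale greater than $\rho_{\min}$ has one entering and one leaving hop. The stops of scale $\rho_{\min}$ are the units of supply and demand, with one leaving or one entering hop, respectively. Sending one unit along each hop therefore routes $b$. This remains true if stops of scale greater than $\rho_{\min}$ are moved to other terminals.

Let $\ell^q_\rho(v)$ be the number of stops of scale $\rho$ at $v$, over all commodities of scenario $q$. The next lemma says that the optimum pays for these stops in their own neighborhood. Put

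$$\Gamma_\rho=\Bigl\{y\in\Gamma:\frac{\rho}{16t^2}<d(y,T)\le3\rho\Bigr\},\qquad m_\rho=\frac{32}{\rho}\,\mu|_{\Gamma_\rho}.$$

Each point lies in $\Gamma_\rho$ for at most $1+\log_2(48t^2)$ scales, so

$$\sum_\rho\rho\,m_\rho(\Gamma)=O(\log t)\cdot\mathrm{LP}.\tag{2}$$

**Lemma 2.** *For all $q\le K$, all scales $\rho$ and all $X\subseteq T$, we have $\ell^q_\rho(X)\le m_\rho(B(X,3\rho))$.*

*Proof.* A feasible routing of scenario $q$ divides $x$ among its commodities, and both sides of the inequality are additive. So we may assume that there is one commodity $b$. We may also assume that $X\neq\emptyset$ and $\rho\in[\rho_{\min},\rho_{\max}]$.

Put $X'=T\cap B(X,2\rho)$ and $\beta=\mu(\Gamma_\rho\cap B(X,3\rho))$. Call an arc *long* if its length is at least $\rho/(2t)$. Let $\sigma\in\{\rho/2,\rho\}$ with $\sigma\ge\rho_{\min}$. Let $L_\sigma$ be the sum of $d(v,v')F_\sigma(v,v')$ over the long arcs with both ends in $X'$.

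Extend $\pi_\sigma$ to a 1-Lipschitz function $\Gamma\to[0,\sigma]$ by setting $\pi_\sigma(y)=\min\{\sigma,\min_v(\pi_\sigma(v)+d(v,y))\}$. We apply Lemma 1 to

$$\varphi=\pi_\sigma-d(\cdot,X'),\qquad I=(0,\sigma)\setminus\varphi\bigl(B(T,\rho/(16t^2))\bigr).$$

The set removed from $(0,\sigma)$ is covered by $t$ intervals of length $\rho/(4t^2)$. It has measure at most $\rho/(4t)$, so $I$ has measure at least $\rho/4$. Moreover, $\varphi^{-1}(I)\subseteq\Gamma_\rho\cap B(X,3\rho)$.

Let $\theta\in I$. By (1), $\varphi$ does not increase along any arc used by $F_\sigma$, so no such arc enters $S_\theta$. The set $S_\theta$ contains no node with $a_\sigma<0$, and it contains every node of $X'$ with $a_\sigma>0$. Hence $b(S_\theta)$ is at least $a^+_\sigma(X')$ plus the amount of $F_\sigma$ leaving $S_\theta$.

A long arc $(v,v')$ of $F_\sigma$ inside $X'$ leaves $S_\theta$ for a subset of $I$ of measure at least $d(v,v')-\rho/(4t)\ge d(v,v')/2$. Lemma 1 now gives

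$$\frac\rho4\,a^+_\sigma(X')+\frac12L_\sigma\le2\beta .$$

The same argument for $-b$, with the reversed flow and the potential $\sigma-\pi_\sigma$, bounds $a^-_\sigma(X')$. So $X$ contains at most $16\beta/\rho$ signed stops of scale $\rho$, and $L_\sigma\le4\beta$.

Each intermediate stop in $X$ is preceded by its own path segment, of length between $\rho$ and $2\rho$. The nodes of this segment lie in $X'$. It has fewer than $t$ arcs, so its long arcs have total length at least $\rho/2$. Thus $X$ contains at most $\frac2\rho(L_\rho+L_{\rho/2})\le16\beta/\rho$ intermediate stops of scale $\rho$. □

### 4.2 Reservation Phase

For each scale $\rho$, we keep an integer *reservation* vector $\nu_\rho$ on the terminals, initially zero. We fix $\rho$ and drop it from the notation. In scenario $q$, choose a set $X^q$ of known terminals that maximizes

$$\ell^q(X)-2\nu^{q-1}(B(X,6\rho)).\tag{3}$$

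This is a maximum-weight closure problem and takes one minimum-cut computation. Let $h^q$ be the restriction of $\ell^q$ to $X^q$, and set $\nu^q=\nu^{q-1}+h^q$.

**Lemma 3.** *(a) The stops of scale $\rho$ in scenario $q$ can be moved by at most $6\rho$ each, so that every terminal $v$ receives at most $2\nu^q(v)$ of them.*

*(b) The final vector $\nu=\nu^K$ satisfies $\nu(T)\le4m(\Gamma)$. For all $Y\subseteq T$ and all integers $s\ge1$,*

$$\nu(Y)\le4m(B(Y,12s\rho))+2^{2-s}m(\Gamma).$$

*Proof.* (a) Leave the stops in $X^q$ in place. Adding a disjoint set $Z$ to $X^q$ does not increase (3), so $\ell^q(Z)\le2\nu^{q-1}(B(Z,6\rho))$. By Hall's theorem, the other stops fit into $2\nu^{q-1}$. Finally, $2\nu^{q-1}+h^q\le2\nu^q$.

(b) Divide $\Gamma$ into finitely many cells according to membership in the balls $B(v,3\rho)$, $v\in T$. Lemma 2 implies Hall's condition for transporting $h^q$ into these cells, with capacities given by $m$. Hence there are functions $g^q_v\ge0$, vanishing outside $B(v,3\rho)$, with

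$$\int g^q_v\,dm=h^q(v),\qquad g^q:=\sum_vg^q_v\le1 .$$

Let $U^q$ be the set of points where $\sum_{p<q}g^p\ge1$. Fix $Y$ and $q$, and put $Z=X^q\cap Y$. Then

$$h^q(Y)\le\int_{B(Y,3\rho)\setminus U^q}g^q\,dm+m\bigl(U^q\cap B(Z,3\rho)\bigr).\tag{4}$$

The last term is at most $\sum_{p<q}\int_{B(Z,3\rho)}g^p\,dm\le\nu^{q-1}(B(Z,6\rho))$.

Deleting $X^q\cap B(Z,12\rho)$ from $X^q$ removes all of $B(Z,6\rho)$ from $B(X^q,6\rho)$. Since this does not increase (3),

$$2\nu^{q-1}(B(Z,6\rho))\le h^q(B(Y,12\rho)).$$

At each point $y$, the sum of $g^q(y)$ over those $q$ with $y\notin U^q$ is at most 2. Summing (4) over $q$ therefore gives

$$\nu(Y)\le2m(B(Y,3\rho))+\tfrac12\nu(B(Y,12\rho)).$$

Taking $Y=T$ proves the first claim. Applying the inequality $s$ times and then using the first claim proves the second. □

We move all stops as in (a). Stops of scale $\rho_{\min}$ stay in place, because no other known terminal is within reach. Afterwards every $\rho$-hop has length at most $14\rho$, and the number of ends of $\rho$-hops at $v$ is at most

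$$w^q_\rho(v):=4\bigl(\nu^q_\rho(v)+\nu^q_{\rho/2}(v)\bigr).\tag{5}$$

### 4.3 Connection Phase

Each scale has its own links, and we again drop $\rho$ from the notation. We maintain a set of *centers*. A center $z$ is located at a terminal and has a *class* $(\lambda_z,k_z)$. Several centers may share a location.

Each terminal $v$ with $w(v)>0$ holds a probability distribution $p_v$ on the centers. It records how $v$ can spread one unit of flow over the centers, using links already bought. If two distributions overlap, a hop between their terminals needs no new link. Otherwise we buy links and mix the distributions. Algorithm 1 gives the details. Here $\varepsilon=1/500$, and $\mathbf 1_z$ is the distribution concentrated on $z$.

> **1.** **foreach** terminal $v$ with $\Delta:=w^q(v)-w^{q-1}(v)>0$ **do**
> - choose $\lambda\in\{1,2,4,\dots\}$ maximizing $e^{-\varepsilon\lambda}w^q(B(v,\lambda\rho))$;
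> - set $k:=\lfloor\log_2w^q(B(v,\lambda\rho))\rfloor$;
> - let $z$ be a center of class $(\lambda,k)$ with $d(v,z)\le2\lambda\rho$, creating one at $v$ if none exists;
> - buy $2\Delta$ links between $v$ and $z$;
> - set $p_v:=\bigl(w^{q-1}(v)p_v+\Delta\mathbf 1_z\bigr)/w^q(v)$.
>
> **2.** Call a $\rho$-hop *new* if its ends $v,v'$ satisfy $\|p_v-p_{v'}\|_1>1$. Buy two links between the ends of each new hop.
>
> **3.** Let $N_{vv'}$ count the new hops between $v$ and $v'$, in either direction. Simultaneously for all $v$ with $w^q(v)>0$, set
> $$p_v:=p_v+\sum_{v'}\frac{N_{vv'}}{2w^q(v)}(p_{v'}-p_v).$$

Algorithm 1: Connection phase for scenario $q$ at scale $\rho$.

By (5), $\sum_{v'}N_{vv'}\le w^q(v)$, so Step 3 produces probability distributions.

**Lemma 4.** *The links of scale $\rho$ can carry one unit for every $\rho$-hop of the current scenario simultaneously.*

*Proof.* We maintain a system of weighted walks that sends $w(v)p_v(z)$ units from each center $z$ to each terminal $v$. It uses at most half of the capacity bought so far.

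In Step 1, add $\Delta$ units on the $2\Delta$ links just bought. In Step 3, extend a fraction $N_{vv'}/(2w(v))$ of every walk ending at $v$ to $v'$. This puts half a unit in each direction on the two links of each new hop. Both steps preserve the invariant.

To route the hops, use the system as it stands after Step 1. New hops use their own links, which this system does not touch. For any other hop with ends $v,v'$, put $o(z)=\min\{p_v(z),p_{v'}(z)\}$. Then $\sum_zo(z)\ge\frac12$. Split the unit among the centers in proportion to $o$. Send each part backwards along the walks from $z$ to $v$, and then along the walks from $z$ to $v'$.

This uses each walk ending at $v$ with at most $2/w(v)$ times its weight, and likewise for $v'$. By (5), all such hops together use at most twice the system. □

We call one iteration of Step 1 an *increment* of size $\Delta$ and parameter $\lambda$, *attached* to $z$. Over all $K$ scenarios, let $A$ be the sum of $\Delta\lambda$ over the increments, and let $N$ be the number of new hops.

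**Lemma 5.** *The links of scale $\rho$ cost $O(\rho A)$.*

*Proof.* They cost at most $4\rho A+28\rho N$, so it suffices to show that $N=O(A)$. Let $H$ denote entropy with natural logarithms, and put

$$\Phi=\sum_vw(v)H(p_v),\qquad D=\sum_{v,z}w(v)p_v(z)\frac{d(v,z)}\rho .$$

An increment raises $D$ by at most $2\lambda\Delta$. A new hop moves a total of one unit by at most $14\rho$. Hence $D\le2A+14N$ at the end.

By concavity of $H$, Step 1 does not decrease $\Phi$. In Step 3, $p_v$ becomes a convex combination of itself and the midpoints $(p_v+p_{v'})/2$, which have coefficients $N_{vv'}/w(v)$. Consider a new hop with distributions $p,p'$ and midpoint $\bar p$. By concavity, its contribution to the increase of $\Phi$ is at least

$$2H(\bar p)-H(p)-H(p')=\mathrm{KL}(p\|\bar p)+\mathrm{KL}(p'\|\bar p)\ge\tfrac14\|p-p'\|_1^2>\tfrac14 .$$

Here we used Pinsker's inequality $\mathrm{KL}(p\|\bar p)\ge\frac12\|p-\bar p\|_1^2$. With Lemma 6 below, we obtain

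$$\frac N4\le\Phi\le\frac D{100}+O(A)\le\frac{14N}{100}+O(A),$$

and so $N=O(A)$. □

The proof used that high entropy requires transport over long distances. We establish this in the Appendix.

**Lemma 6.** *After scenario $K$, we have $\Phi\le D/100+O(A)$.*

### 4.4 Competitive Ratio

It remains to bound the quantities $A=A_\rho$. The idea is that a large parameter $\lambda$ mostly occurs where the measure $\mu$ of the optimum grows quickly, and this cannot happen at many scales.

**Lemma 7.** $\sum_\rho\rho A_\rho=O(\log t)\cdot\mathrm{LP}$.

*Proof.* For $y$ in the support of $\mu$ and a scale $r$, put

$$\gamma(y,r)=\ln\frac{\mu(B(y,8r))}{\mu(B(y,r/64))}.$$

Fix $\rho$, and write $w=w_\rho^K$ and $M=m_\rho+m_{\rho/2}$. Lemma 3 gives $w(T)\le16M(\Gamma)$ and

$$w(Y)\le16M(B(Y,12s\rho))+2^{4-s}M(\Gamma).\tag{6}$$

In particular, increments with $\lambda<512$ contribute $O(M(\Gamma))$ to $A_\rho$.

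Now fix $\lambda\ge512$ and put $r=\lambda\rho$. Let $W_\lambda$ be the total size of the increments with parameter $\lambda$. Call a point $y$ of the support of $\mu$ *calm* if $\gamma(y,r)\le\varepsilon\lambda/2$. Let $Y$ be the set of terminals with no calm point within distance $r/32$. With $s=\lfloor\lambda/384\rfloor$, inequality (6) gives

$$w(Y)\le16M\{y:\gamma(y,r)>\varepsilon\lambda/2\}+2^{5-\lambda/384}M(\Gamma).\tag{7}$$

For the other terminals, take a maximal set $C$ of calm points with pairwise distances greater than $r/32$. It is finite, and the balls $B(y,r/16)$ with $y\in C$ cover $T\setminus Y$.

Consider the increments with parameter $\lambda$ in one such ball. If there are any, let the last occur at $v$ in scenario $q$. All of them lie in $B(v,r/8)$. Since Step 1 chose $\lambda$ rather than $\lambda/8$, their total size is at most

$$w^q(B(v,r/8))\le e^{-7\varepsilon\lambda/8}w^q(B(v,r))\le e^{-7\varepsilon\lambda/8}w(B(y,2r)).\tag{8}$$

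Next, suppose that the balls $B(y,2r)$ with $y\in C'\subseteq C$ share a point. Choose $y_0\in C'$ minimizing $\mu(B(y_0,r/64))$. The balls $B(y,r/64)$ with $y\in C'$ are disjoint and lie in $B(y_0,8r)$. Hence $|C'|\le e^{\gamma(y_0,r)}\le e^{\varepsilon\lambda/2}$.

The sum of (8) over $C$ is therefore at most $e^{-3\varepsilon\lambda/8}w(T)$. Together with (7), this gives

$$W_\lambda\le16M\{y:\gamma(y,\lambda\rho)>\varepsilon\lambda/2\}+\bigl(2^{5-\lambda/384}+16e^{-3\varepsilon\lambda/8}\bigr)M(\Gamma).\tag{9}$$

Multiply (9) by $\rho\lambda$ and sum over $\lambda$ and $\rho$. By (2), the terms with $M(\Gamma)$ contribute $O(\log t)\cdot\mathrm{LP}$, and so do the increments with $\lambda<512$.

For the first term of (9), note that $\rho M\le96\mu$ and that $M$ vanishes outside $B(T,3\rho)$. Since $\lambda\ge512$, a point $y$ contributes only when $r/64\ge2d(y,T)$. For fixed $y$ and $r$, the powers of two $\lambda<2\gamma(y,r)/\varepsilon$ sum to at most $4\gamma(y,r)/\varepsilon$. So the first terms contribute at most a constant times

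$$\int\sum_{r:\ r/64\ge2d(y,T)}\gamma(y,r)\,d\mu(y)\le9\int\ln\frac{\mu(\Gamma)}{\mu(B(y,2d(y,T)))}\,d\mu(y).\tag{10}$$

The sum telescopes because the two radii in $\gamma$ differ by the factor $2^9$. Points of $T$ can be ignored, as $\mu(T)=0$.

Finally, let $\beta>0$ and consider the points $y$ with $\mu(B(y,2d(y,T)))\le\beta$. If $v$ is a terminal nearest to such a point $y$, then $\mu(B(v,d(v,y)))\le\beta$. For fixed $v$, these balls are nested, so their union has measure at most $\beta$. The points in question thus have measure at most $t\beta$. Consequently, the last integral in (10) is at most

$$\mu(\Gamma)\int_0^\infty\min\{1,te^{-s}\}\,ds=(1+\ln t)\cdot\mathrm{LP}.\qquad\square$$

*Proof (of Theorem 1).* For each scenario, run the three phases at all scales that have stops, hops or increments. Let $u^q$ be the capacity of all links bought so far. It is integral and nondecreasing in $q$. The moved hops route every commodity, and by Lemma 4 the links carry all hops at once. Hence $u^q$ supports scenario $q$. Lemmas 5 and 7 give the cost bound. The algorithm does not use $K$, so this bound holds for every $K$.

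The number of scales is polynomial in the input size. Each flow decomposition has polynomially many distinct paths, which we store with multiplicities. Number the stops of each commodity, scale and terminal consecutively. Assign intervals of these numbers to entering paths, to leaving paths and to the destinations from Lemma 3(a), which are found by a maximum flow. The hops then fall into polynomially many groups with common ends.

In Step 1 of Algorithm 1, only values $\lambda\le1+\varepsilon^{-1}\ln w^q(T)$ can be optimal. For exact arithmetic, replace $\varepsilon$ by $\ln(1.002)$; the proofs use only that $\varepsilon$ is a constant in $(0,1/500]$. In each scenario, a common denominator of the distributions is multiplied by at most $2\prod_vw^q(v)^2$, where $v$ ranges over the terminals of positive weight. So all numbers have polynomial size. □

## 5 Conclusions and Future Research

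We have shown that the deterministic competitive ratio of online RND, on undirected graphs with linear costs and unbounded capacities, is $\Theta(\log t)$. Up to a constant factor, arbitrary scenarios are thus no harder to serve online than the terminals of a Steiner tree. Cheapest augmentation, in contrast, can lose a linear factor.

Our constants are large and we have made no experiments. It remains to be seen whether a tuned version gives good starting solutions for the neighborhood search of [1]. For several commodities, our capacities are integral but the flows may be fractional. We leave open whether a deterministic algorithm can achieve the same ratio with integral multi-commodity flows.

## Appendix

*Proof (of Lemma 6).* Write $w=w^K$. We first derive three estimates from the choice of centers.

Suppose that an increment at $v$ in scenario $q$ chooses class $(\lambda,k)$. For $s\ge1$, comparing $\lambda$ with the power of two in $[s,2s)$ gives

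$$w^q(B(v,s\rho))\le2^{k+1}e^{2\varepsilon s}.\tag{11}$$

Centers of class $(\lambda,k)$ are more than $2\lambda\rho$ apart. Their balls of radius $\lambda\rho$ are therefore disjoint, and each has weight at least $2^k$ from its creation on. Among those centers that lie in a ball $B(y,s\rho)$, take the one created last. All their balls lie within $(2s+\lambda)\rho$ of it. Applying (11) at its creation gives

$$\#\{\text{centers of class }(\lambda,k)\text{ in }B(y,s\rho)\}\le2e^{4\varepsilon s+2\varepsilon\lambda}.\tag{12}$$

Now fix $\lambda$ and scan the centers with $\lambda_z=\lambda$ in order of nonincreasing $k_z$. Select a center if its ball of radius $\lambda\rho$ misses the balls of those already selected. The selected centers satisfy $\sum2^{k_z}\le w(T)$. Every scanned center lies within $2\lambda\rho$ of a selected one whose value of $k$ is at least as large. By (12) with $s=2\lambda$ and a geometric sum over $k$,

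$$\sum_{z:\,\lambda_z=\lambda}2^{k_z}\le4e^{10\varepsilon\lambda}w(T).\tag{13}$$

For centers $z,z'$, define

$$Q(z,z')=2^{(k_z+k_{z'})/2}\exp\Bigl(-\frac{d(z,z')}{100\rho}-\lambda_z-\lambda_{z'}\Bigr).$$

To sum $Q$, use symmetry to assume $k_{z'}\le k_z$, and group the centers $z'$ by class and by distance from $z$. By (12),

$$\sum_{z,z'}Q(z,z')\le4\sum_z2^{k_z}e^{-\lambda_z}\sum_{k'\le k_z}2^{(k'-k_z)/2}\sum_{\lambda'}e^{(2\varepsilon-1)\lambda'}\sum_{s=1}^\infty e^{4\varepsilon s-(s-1)/100}.$$

The three inner sums are bounded by constants, since $4\varepsilon<1/100$. By (13) and $w(T)\le A$, we conclude that

$$\sum_{z,z'}Q(z,z')=O(A).\tag{14}$$

Let $n(v,z)$ be the total size of the increments at $v$ attached to $z$, and let $n_z=\sum_vn(v,z)$. Then $\sum_zn_z\lambda_z=A$. All increments attached to $z$ lie within $4\lambda_z\rho$ of the last one, so (11) gives $n_z\le2^{k_z+1}e^{8\varepsilon\lambda_z}$. Hence

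$$\ln\sqrt{n_zn_{z'}}\le\ln Q(z,z')+\frac{d(z,z')}{100\rho}+2(\lambda_z+\lambda_{z'}).\tag{15}$$

Step 3 preserves $\sum_vw(v)p_v(z)$, so this sum equals $n_z$. The matrix

$$P(z,z')=\sum_vp_v(z)\,n(v,z')$$

therefore has row sums $n_z$ and column sums $n_{z'}$. The triangle inequality through $v$ gives $\sum P(z,z')\,d(z,z')/\rho\le D+2A$.

In the following sums we omit terms with $P(z,z')=0$. Concavity of $H$ and the equality of the row and column sums give

$$\Phi=\sum_{z'}\sum_vn(v,z')H(p_v)\le\sum_{z,z'}P(z,z')\ln\frac{n_{z'}}{P(z,z')}=\sum_{z,z'}P(z,z')\ln\frac{\sqrt{n_zn_{z'}}}{P(z,z')}.$$

Insert (15) and use $P\ln(Q/P)\le Q$. With (14), this yields

$$\Phi\le\sum_{z,z'}Q(z,z')+\frac{D+2A}{100}+4A=\frac D{100}+O(A).\qquad\square$$
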